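# The Poincaré Moment Problem via Flattening Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which tensors can occur as the first $m$ cumulants of a distribution on $\mathbb R^d$ that satisfies a Poincaré inequality, up to a change of scale that does not depend on $d$. Every matrix flattening of the $k$th cumulant of a $\sigma$-Poincaré distribution has operator norm at most $(k-1)!\,\sigma^k$. We prove that this is the only obstruction. Any symmetric tensors of orders $3,\dots,m$ that obey these bounds are exactly the cumulants of an $O(m^4\sigma)$-Poincaré distribution, which can even be taken to satisfy a log-Sobolev inequality. A loss of order $\sqrt m$ is unavoidable.

Consequently, the best Poincaré constant compatible with given cumulants can be approximated within a dimension-free factor by computing singular values. We also obtain an answer to a question of Kothari and Steinhardt. The distributions with their *moment property* are those that acquire exactly Gaussian low-degree moments, of dimension-free variance, after the addition of suitable independent noise.

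## 1 Introduction

An algorithm based on the method of moments sees only a few tensors of its input distribution. The hypotheses used to analyze it usually concern the whole distribution. A leading example is the Poincaré inequality. A random vector $X\in\mathbb R^d$ is *$\sigma$-Poincaré* if
$$\operatorname{Var} f(X)\le\sigma^2\,\mathbb E|\nabla f(X)|^2\quad\text{for all smooth }f .$$
It is *$\sigma$-log-Sobolev* if $\operatorname{Ent} f(X)^2\le2\sigma^2\,\mathbb E|\nabla f(X)|^2$ for all smooth $f$, which is a stronger condition.

Kothari and Steinhardt [KS17] showed that the moment tensors of Poincaré distributions have dimension-free sum-of-squares certificates, and derived algorithms for clustering and robust mean estimation. Liu and Li [LL22] used the inequality to cluster translates of a fixed distribution in polynomial time. Certificates are now also known for all sub-Gaussian [DHPT24] and all log-concave distributions [Sto26]. The recent proofs of the Kannan–Lovász–Simonovits (KLS) conjecture pass through dimension-free bounds on cumulant tensors ([BKL26, BK26]; see [LZ26] for an account).

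Each of these results starts from a distribution and derives constraints on its moments. None tells us when the list of constraints is complete. This suggests the following question:

> *Which tensors are the moments of a Poincaré distribution?*

Sum-of-squares certifiability is not the answer. Let $X$ be $0$ or $\mathcal N(0,2I)$ with equal probability. It is sub-Gaussian, and so certifiable. Yet Proposition 1.1 below shows that every distribution with the same fourth cumulant has Poincaré parameter $\Omega(d^{1/4})$.

The truncated moment problem is classical when only the support is constrained (see, e.g., [BL11]). Eskenazis, Nayar and Tkocz [ENT18] solved it for symmetric log-concave functions on the line. We know of no dimension-free existence theorem under a functional inequality. The obvious construction, reweighting a Gaussian by a bounded density, moves the third cumulant by only $O(1)$ in Frobenius norm. A product of exponentials already has a third cumulant of norm $2\sqrt d$.

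### 1.1 Main Results and Applications

Write $\kappa_k(X)$ for the $k$th cumulant tensor of $X$. The first $m$ cumulants and the first $m$ moments determine each other. If we split the modes of a tensor $T$ into two nonempty sets $\alpha,\beta$, we get a matrix $T^{\alpha|\beta}$, called a flattening. The *flattening norm* is
$$\|T\|_\flat=\max_{\alpha,\beta}\|T^{\alpha|\beta}\|_{\mathrm{op}} .$$

Following [KS17], say that $X$ has the *$(t,\sigma)$-moment property* if $\mathbb Ef(X)^2\le\sigma^{2t}\|\nabla^tf\|_F^2$ for every polynomial $f$ of degree $t$ with $\mathbb E\nabla^jf(X)=0$ for all $j<t$. All distributions in this paper have finite moments of every order. The necessary condition is the following.

**Proposition 1.1.** *A $\sigma$-Poincaré vector has the $(t,\sigma)$-moment property for every $t$. If $X$ has the $(t,\sigma)$-moment property for all $t<m$, then $\|\kappa_k(X)\|_\flat\le(k-1)!\,\sigma^k$ for $2\le k\le m$.*

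This is the easy direction, and it is close to estimates in [AW15, KS17, LL22, BKL26]. Our main result is the converse.

**Theorem 1.2.** *There is a universal constant $C$ such that the following holds for all $d\ge1$, $m\ge3$ and $\sigma>0$. Let $K_2,\dots,K_m$ be symmetric tensors on $\mathbb R^d$, where $K_k$ has order $k$ and $\|K_k\|_\flat\le k!\,\sigma^k$. Put $\tau_0=Cm^4\sigma$. Then for every $\tau\ge\tau_0$ there is a centered, $\sqrt{\tau^2+2\tau_0^2}$-log-Sobolev random vector $W$ with*
$$\operatorname{Cov}(W)=\tau^2I+K_2,\qquad\kappa_k(W)=K_k\quad(3\le k\le m).$$

The tensors need not come from any distribution, and no relation is required between different orders. The match is exact. The log-Sobolev parameter is at most $2\tau$, and for $\tau\gg\tau_0$ it is nearly that of a Gaussian with the same covariance.

**Approximating the moment problem.** Given symmetric $K_3,\dots,K_m$, let $\sigma_{\rm P}$ be the infimum of the Poincaré parameter over all distributions with these cumulants and arbitrary covariance. Define $\sigma_{\rm LS}$ in the same way for the log-Sobolev parameter.

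**Corollary 1.3.** *Let $\sigma_\flat=\max_k(\|K_k\|_\flat/k!)^{1/k}$, which can be computed in time $d^{O(m)}$. Then*
$$\sigma_\flat\le\sigma_{\rm P}\le\sigma_{\rm LS}\le2Cm^4\sigma_\flat .$$
*For every even $m\ge4$ there is an instance with $\sigma_\flat=1$ and $\sigma_{\rm P}\ge\sqrt{m/e}$.*

So an inequality among cumulants of orders $3,\dots,m$ that holds for all log-Sobolev distributions holds, after a change of scale, for all tensors with bounded flattenings. An analysis that uses only these cumulants can get nothing more from either functional inequality.

**The moment property.** The second open question of [KS17] asks which distributions have the moment property. Many of them are discrete, and so far from Poincaré. Nevertheless, their moments always come from a Poincaré inequality.

**Corollary 1.4.** *Let $X$ be centered, and let $G$ be an independent standard Gaussian.*

1. *Suppose $X$ has the $(t,\sigma)$-moment property for all $t<m$, and put $\tau=Cm^4\sigma$. Then $X+\tau G$ has the same first $m$ moments as a $2\tau$-log-Sobolev distribution. There is also an independent $2\tau$-log-Sobolev vector $Z$ such that $X+Z$ has the same first $m$ moments as $\mathcal N(0,\tau^2I)$.*
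2. *Conversely, suppose that for some independent $Z$ the first $2t$ moments of $X+Z$ are those of a $\sigma$-Poincaré distribution. Then $X$ has the $(t,\sigma)$-moment property.*

Cramér's theorem says that the only independent summands of a Gaussian are Gaussian. Corollary 1.4 identifies the summands when Gaussianity is required only to each finite order, with dimension-free variance. By the KLS theorem, part 1 applies with $\sigma=O(1)$ to every isotropic log-concave distribution.

### 1.2 Proof Sketch and Technical Contributions

Let $g_1,\dots,g_m$ be independent standard Gaussian vectors. In the spirit of the Cornish–Fisher expansion [CF38], consider
$$g_1+\dots+g_m+\sum_k\delta^k\,T_k(g_1,\dots,g_{k-1}).$$
For $k\ge3$ its $k$th cumulant is $k!\,\delta^kT_k$ plus smaller terms, so a fixed-point argument can match any target. But this vector has heavy tails. We must truncate the polynomials, and we cannot simply discard a rare event: the matrix $T_3(g_1)$ can have operator norm of order $\sqrt{\log d}$ for most $g_1$.

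For a tensor of order three there is a simple remedy. Clip the singular values of $T(g_1)$ at a level $L$, and apply the result to $g_2$. Typically only a tiny part of the spectrum changes. Haagerup and Musat [HM07] used such clipping for the noncommutative Khintchine inequality in $L^1$; see also [LP97]. The resulting map is Lipschitz in $g_2$. It is also Lipschitz in $g_1$ *in mean square over $g_2$*. This adapted form of the Lipschitz condition gives a transport inequality by Marton's coupling method [Mar96, DGW04]. After adding Gaussian noise, it gives a log-Sobolev inequality by the semiconvexity argument of [OV00, GRS11].

Our main technical contribution is to carry out the truncation for higher orders. We substitute one Gaussian at a time and clip before each substitution. The error must stay small in *every* flattening, including those that the clipping does not respect. In those flattenings we can only show that it is small when tested against polynomials on both sides, which is too weak to control the next clipping. We therefore apply a little Ornstein–Uhlenbeck noise after each step. The noise stops the error from sending low-degree polynomials to much higher degrees, and so it turns the weak bound into a norm bound.

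### 1.3 Open Problems

The distributions we build need not be log-concave.

**Open Question 1.5.** Can $W$ in Theorem 1.2 be taken log-concave, with $\tau_0/\sigma$ still independent of $d$?

We have also not determined the exact dependence on $m$.

**Open Question 1.6.** The worst ratio $\sigma_{\rm P}/\sigma_\flat$ lies between $\Omega(\sqrt m)$ and $O(m^4)$. Is it $\Theta(\sqrt m)$?

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. The matrix $T^{\alpha|\beta}$ takes its input in the modes $\beta$. Statements labeled Fact are quoted from the literature.

### 2.1 Contractions

**Lemma 2.1.** *Contract tensors $U$ and $V$ along one or more pairs of modes, leaving at least one mode of each free. The result has flattening norm at most $\|U\|_\flat\|V\|_\flat$.*

*Proof.* Split the free modes into nonempty sets of inputs and outputs. One of the two tensors has an input while the other has an output; say $U$ has an input and $V$ has an output. First apply $U$, from its inputs to its outputs and the contracted modes. Then apply $V$, from its inputs and the contracted modes to its outputs. Each map is a flattening tensored with an identity, and their composition is the flattening in question. ∎

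By adding one vertex at a time, the lemma extends to any connected tensor network without self-loops in which every vertex has a free mode.

### 2.2 Basic Gaussian Facts

Let $g$ be a standard Gaussian vector and $g'$ an independent copy. The Hermite tensors are defined by $e^{\langle\theta,g\rangle-|\theta|^2/2}=\sum_q\langle H_q(g),\theta^{\otimes q}\rangle/q!$. The entries of $H_q$ span the $q$th chaos, and $\|\langle A,H_q\rangle\|_2\le\sqrt{q!}\,|A|$. The noise operator
$$U_\rho f(g)=\mathbb E_{g'}f\big(\rho g+\sqrt{1-\rho^2}\,g'\big)$$
multiplies the $q$th chaos by $\rho^q$ and satisfies $\nabla U_\rho=\rho\,U_\rho\nabla$.

**Fact 2.2** (see [Jan97]). *A polynomial $b$ of degree at most $D$ has $\|\nabla b\|_2^2\le D\|b\|_2^2$. The divergence $\nabla^*u=\sum_c(g_cu_c-\partial_cu_c)$ satisfies $\|\nabla^*u\|_2^2\le\|u\|_2^2+\|\nabla u\|_2^2$. A function $f$ in the $q$th chaos has $\|f\|_{L^m}\le m^{q/2}\|f\|_2$.*

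**Fact 2.3** (diagram formula, see [PT11]). *Let $f_1,\dots,f_j$ be tensors, where $f_v$ has one output mode and $q_v\ge1$ Gaussian modes. A diagram is a perfect matching of all the Gaussian modes with no pair inside a single $f_v$. Its value is the corresponding contraction. The joint moment tensor of the vectors $\langle f_v,H_{q_v}(g)\rangle$ is the sum over all diagrams. Their joint cumulant tensor is the sum over connected diagrams.*

**Fact 2.4** ([Gro75, Tal96]). *The standard Gaussian $\gamma$ is $1$-log-Sobolev, and $\mathcal W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$ for all $\nu$. Here $\mathcal W_2$ is the quadratic Wasserstein distance.*

## 3 Cumulants of Poincaré Distributions

We use the Appell tensors $F_t$ of $X$, which also underlie the certificates of [KS17]. They are defined by the formal identity
$$\frac{e^{\langle\theta,x\rangle}}{\mathcal L(\theta)}=\sum_t\frac{\langle F_t(x),\theta^{\otimes t}\rangle}{t!},\qquad\mathcal L(\theta)=\mathbb Ee^{\langle\theta,X\rangle}.$$
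For symmetric $A$, the polynomial $f=\langle F_t,A\rangle/t!$ is the unique one with $\nabla^tf=A$ and $\mathbb E\nabla^jf(X)=0$ for $j<t$. So the $(t,\sigma)$-moment property says that
$$\|\langle F_t(X),A\rangle\|_2\le t!\,\sigma^t|A|\quad\text{for all symmetric }A.\tag{3.1}$$

*Proof of Proposition 1.1.* For the first claim, apply the Poincaré inequality to the entries of $f,\nabla f,\dots,\nabla^{t-1}f$ in turn.

For the second, view a polynomial of bidegree $(a,b)$ in $(z,w)\in\mathbb R^d\times\mathbb R^d$ as a bilinear form on symmetric tensors of orders $a$ and $b$. The operator norm of this form is submultiplicative, because the form of a product is a restriction of the tensor product of the forms. Consider
$$\mathcal K(z,w)=\frac{\mathcal L(z+w)}{\mathcal L(z)\mathcal L(w)}=1+\sum_{a,b\ge1}\frac{\mathbb E\,\langle F_a(X),z^{\otimes a}\rangle\langle F_b(X),w^{\otimes b}\rangle}{a!\,b!}.$$
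By (3.1) and Cauchy–Schwarz, its $(a,b)$ part has norm at most $\sigma^{a+b}$ when $a,b<m$. For $a,b\ge1$, the $(a,b)$ part of $\log\mathcal K$ is the $a\times b$ flattening of $\kappa_{a+b}/(a!\,b!)$. Expand the logarithm in powers of $\mathcal K-1$. For $a+b\le m$, the norm of this part is at most $\sigma^{a+b}$ times the coefficient of $x^ay^b$ in
$$-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big)=-\log(1-x-y)+\log(1-x)+\log(1-y).$$
That coefficient is $(a+b-1)!/(a!\,b!)$. ∎

The corollaries now follow from Theorem 1.2.

*Proof of Corollary 1.3.* The inequalities follow from Proposition 1.1 and from Theorem 1.2 with $K_2=0$. For the example, take $d=1$, $K_m=-m!$, and all other $K_k$ zero. A distribution with these cumulants and variance $v$ has $m$th central moment $(m-1)!!\,v^{m/2}-m!$, which must be nonnegative. Hence $v^{m/2}\ge2^{m/2}(m/2)!\ge(m/e)^{m/2}$. Its Poincaré parameter is at least $\sqrt v$. ∎

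*Proof of Corollary 1.4.* For part 1, apply Theorem 1.2 first with $K_k=\kappa_k(X)$ and then with $K_k=-\kappa_k(X)$, and use that cumulants add under independent sums. For part 2, inequality (3.1) holds for $X+Z$ because it involves only the first $2t$ moments. The generating function factors, so $\mathbb E[F_t^{X+Z}(X+Z)\mid X]=F_t^X(X)$. Jensen's inequality gives (3.1) for $X$. ∎

## 4 Truncating Gaussian Polynomials

From now on $g=(g_1,\dots,g_m)$ is a standard Gaussian in $(\mathbb R^d)^m$, and $\nabla_i$ is the derivative in the block $g_i$. A tensor-valued function $Y(g)$ is *adapted $L$-Lipschitz* if, for all $i$, all values of $g_{<i}$, and all $x,x'\in\mathbb R^d$,
$$\mathbb E_{g_{>i}}\big|Y(g_{<i},x,g_{>i})-Y(g_{<i},x',g_{>i})\big|^2\le L^2|x-x'|^2 .$$
The constant is subadditive under sums. It does not increase under composition with a $1$-Lipschitz map or, by Jensen's inequality, under $U_\rho$.

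This section proves the following.

**Proposition 4.1.** *Let $N$ be an integer larger than a suitable universal constant. Let $m\ge3$ and $1\le n<m$, and put*
$$\lambda=23\sqrt N\,m^{7/2},\qquad\zeta=e^{-Nm^3/512}.$$
*For each tensor $T$ of order $n+1$ on $\mathbb R^d$ with $\|T\|_\flat\le1$, there is an adapted $\lambda^n$-Lipschitz map $\Phi_T$ into $\mathbb R^d$ such that*
$$\Phi_T(g)=T(g_1,\dots,g_n)+\sum_{q\ge1}\langle e_q,H_q(g)\rangle,\qquad\sum_{q\ge1}m^{q/2}\sqrt{q!}\,\|e_q\|_\flat\le\zeta .$$
*Moreover, $\Phi_T(g)$ is continuous in $T$, and $|\Phi_T(g)|/(1+|g|)$ is bounded uniformly in $T$ and $g$.*

### 4.1 Small multipliers

We measure an error by how it acts on polynomials. Let $M(g)$ be a matrix-valued function of polynomial growth. Below, $D$ ranges over the nonnegative integers and $a,b$ range over vector-valued polynomials of degree at most $D$.

- $M$ is *$(\eta,s)$-small* if always $\|Mb\|_2\le\eta e^{sD}\|b\|_2$.
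- $M$ is *weakly $(\eta,s)$-small* if always $|\mathbb E\langle a,Mb\rangle|\le\eta e^{sD}\|a\|_2\|b\|_2$.

Both properties pass from $M$ to $M\otimes I$. The weak one also passes to $M^\top$.

Our first lemma handles the substitution of one more Gaussian.

**Lemma 4.2.** *Let $Z$ be a tensor-valued function that does not depend on $g_j$. Suppose its modes consist of a mode $j$ and two nonempty sets $\alpha,\beta$, and let $Z(g_j)$ be its contraction with $g_j$ in mode $j$. If multiplication by each of $Z^{\alpha j|\beta}$ and $Z^{\alpha|\beta j}$ has $L^2$ norm at most $B$ on polynomials of degree at most $D$, then multiplication by $Z(g_j)^{\alpha|\beta}$ has norm at most $2\sqrt{D+1}\,B$ on them.*

*Proof.* We have $Z(g_j)^{\alpha|\beta}b=\nabla_j^*\big(Z^{\alpha j|\beta}b\big)+Z^{\alpha|\beta j}\nabla_jb$. Since $\nabla_j$ commutes with $Z$, Fact 2.2 bounds the two terms by $\sqrt{D+1}\,B\|b\|_2$ and $\sqrt D\,B\|b\|_2$. ∎

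The second lemma turns a weak bound into a norm bound. Fix $\rho=\sqrt{1-1/m}$.

**Lemma 4.3.** *If $M$ is weakly $(\eta,s)$-small with $0<s\le1/(16m)$, then $U_\rho M$ is $(2\eta/\sqrt s,\ s+16ms^2)$-small.*

*Proof.* For a polynomial $a$, let $\tilde a_u(g,g')$ be the component of $a(\rho g+g'/\sqrt m)$ in the $u$th chaos of $g'$. Then
$$\mathbb E\langle a,(U_\rho M)b\rangle=\sum_u\mathbb E\langle\tilde a_u,M(g)\tilde b_u\rangle .$$
Expand in an orthonormal basis of polynomials in $g'$. If $a$ and $b$ have degree at most $q$, this gives
$$|\mathbb E\langle a,(U_\rho M)b\rangle|\le\eta e^{sq}\sum_u\|\tilde a_u\|_2\|\tilde b_u\|_2 .\tag{4.1}$$
Fix $b$ of degree at most $D$ with $\|b\|_2=1$. By (4.1), the projection of $(U_\rho M)b$ onto degrees at most $D$ has norm at most $\eta e^{sD}$.

Now let $a$ be a unit vector in the $q$th chaos, with $q>D$. The numbers $\|\tilde a_u\|_2^2$ are the probabilities of the binomial distribution $\mathrm{Bin}(q,1/m)$. The numbers $\|\tilde b_u\|_2^2$ form a mixture of the distributions $\mathrm{Bin}(q',1/m)$ with $q'\le D$. Put $x=2ms\le1/8$, so that
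$$\big(1+(e^{\pm2x}-1)/m\big)^{1/2}\le e^{\pm2s+8ms^2}.$$
Apply Cauchy–Schwarz to (4.1) with the weights $e^{-xu}$ and $e^{xu}$. The right side is at most
$$\eta\,e^{sq}\,e^{(-2s+8ms^2)q}\,e^{(2s+8ms^2)D}\le\eta\,e^{(s+16ms^2)D}\,e^{-s(q-D)/2}.$$
Sum the squares of these bounds and use $\sum_{i\ge0}e^{-si}\le2/s$. ∎

### 4.2 Clipping one mode at a time

Label the modes of $T$ by $0,1,\dots,n$, where $0$ is the output. Let $P_l=T(g_1,\dots,g_l)$, a tensor with modes $0,l+1,\dots,n$. Set
$$\varepsilon=\frac1{256m^3},\quad\Lambda=Nm^6,\quad L=(8\Lambda)^{n/2},\quad\Gamma_0=\Big(\frac{4m}\varepsilon\Big)^{m/2},\quad\Gamma=\frac{24\Gamma_0}\varepsilon .$$
By Lemma 4.2 and induction on $l$, every flattening of $P_l$ satisfies
$$\|P_l^{\alpha|\beta}b\|_2\le(4(D+1))^{l/2}\|b\|_2\le\Gamma_0e^{\varepsilon D}\|b\|_2\qquad(\deg b\le D).\tag{4.2}$$

For a matrix $M$, let $\psi(M)$ replace each singular value by its minimum with $L$. This is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. We apply $\psi$ to a tensor with modes $0,l+1,\dots,n$ through the flattening whose only input is mode $l+1$. Define
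$$Y_0=T,\qquad Z_l=\rho^{-l}U_\rho\big(\psi(Y_l)\big),\qquad Y_{l+1}=Z_l(g_{l+1})\qquad(0\le l<n).$$
Note that $\rho^{-l}\le2$. The functions $Y_l$ and $Z_l$ depend only on $g_1,\dots,g_l$. Each $Z_l$ is a smoothing of a bounded function, so each $Y_l$ is smooth, and $Y_l$ and $\nabla Y_l$ grow at most linearly.

**Lemma 4.4.** *Let $R_l=Y_l-P_l$, $\eta_l=\Gamma^le^{-\varepsilon\Lambda}$ and $s_l=(3l+1)\varepsilon$. For $0\le l\le n$:*

*(a) $Y_l$ is adapted $2^lL$-Lipschitz.*

*(b) Every flattening of $R_l$ is $(\eta_l,s_l)$-small.*

*(c) Let $i\le l$, and let $b$ be an $\mathbb R^d$-valued polynomial of degree at most $D$ in $g_1,\dots,g_i$ only. Then the derivative of $R_l$ in block $i$ along $b$ satisfies $\|\nabla_iR_l[b]\|_2\le\eta_le^{s_lD}\|b\|_2$.*

*Proof.* The case $l=0$ is trivial. Assume the claims for some $l<n$, and write $\eta=\eta_l$ and $s=s_l$. Note that $s+\varepsilon\le4m\varepsilon$ and $e^{sm}\le2$.

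**Step 1: The clipped subspaces are small.** Let $M$ be the flattening of $Y_l$ with input mode $l+1$. Let $Q'$ and $Q''$ project onto its left and right singular vectors with singular value at least $L$. We claim that $Q=Q'\oplus Q''$ is $(2\eta,s)$-small.

Let $\hat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and let $\hat P$ be the same dilation of $P_l$. Pointwise,
$$L|Qv|\le|Q\hat Mv|\le|(\hat M-\hat P)v|+|Q\hat Pv| .$$
Iterating this $p=Nm^5$ times gives
$$\|Qb\|_2\le\sum_{j<p}L^{-j-1}\|(\hat M-\hat P)\hat P^jb\|_2+L^{-p}\|\hat P^pb\|_2 .$$
Let $\|b\|_2=1$ and $\deg b\le D\le\Lambda$. For $j\le p$, the polynomial $\hat P^jb$ has degree at most $D+jl<2\Lambda$. By (4.2), its norm is at most $(8\Lambda)^{jl/2}$. Since $l<n$, we have $e^{sl}(8\Lambda)^{l/2}\le L/2$. So (b) gives
$$\|Qb\|_2\le\tfrac2L\,\eta e^{sD}+2^{-p}\le2\eta e^{sD}.$$
If $D>\Lambda$, then $\eta e^{sD}\ge1$ and the claim is trivial.

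**Step 2: The error after clipping.** Put $R=\psi(Y_l)-P_l$. We can write $\psi(M)=MS$ with $0\preceq I-S\preceq Q''$. With $S$ acting on mode $l+1$,
$$R=S\,R_l-(I-S)P_l .$$
Take a flattening in which mode $l+1$ is an output. Then
$$|\mathbb E\langle a,R^{\alpha|\beta}b\rangle|\le\|a\|_2\|R_l^{\alpha|\beta}b\|_2+\|(Q''\otimes I)a\|_2\|P_l^{\alpha|\beta}b\|_2 .$$
The other flattenings are transposes of these. By (b), Step 1 and (4.2),
$$\text{every flattening of }R\text{ is weakly }(3\Gamma_0\eta,\ s+\varepsilon)\text{-small.}\tag{4.3}$$

We turn to the derivative. For any matrix $B$, put $B^0=(I-Q')B(I-Q'')$. Then $\psi(M+tB^0)=\psi(M)+tB^0$ for small $t$. Because $\psi$ is $1$-Lipschitz, at almost every $g$ we have $|\partial_h\psi(Y_l)-B^0|\le|\partial_hY_l-B^0|$ for all directions $h$ and all $B$. Therefore
$$|\partial_h\psi(Y_l)-B|\le|\partial_hY_l-B|+2|Q'B|+2|BQ''| .$$
Let $b$ be as in (c), and take $h=b$ and $B=\nabla_iP_l[b]$. This $B$ is a polynomial of degree at most $D+m$. Since $b$ does not depend on $g_{i+1},\dots,g_l$, contracting with these vectors preserves the $L^2$ norm. So (4.2), applied to $P_{i-1}$, gives $\|B\|_2\le\Gamma_0e^{\varepsilon D}\|b\|_2$. Applying (c), and Step 1 to the columns and rows of $B$, we get
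$$\|\nabla_iR[b]\|_2\le17\,\Gamma_0\eta\,e^{(s+\varepsilon)D}\|b\|_2 .\tag{4.4}$$

**Step 3: Smoothing.** Since $P_l$ lies in the $l$th chaos, $Z_l-P_l=\rho^{-l}U_\rho R$. Also $16m(4m\varepsilon)^2=\varepsilon$. So (4.3) and Lemma 4.3 show that
$$\text{every flattening of }Z_l-P_l\text{ is }(12\Gamma_0\eta/\sqrt\varepsilon,\ s+2\varepsilon)\text{-small.}\tag{4.5}$$
For the derivative, Jensen's inequality and the exchangeability of $g$ and $\rho g+g'/\sqrt m$ give
$$\|(U_\rho\nabla_iR)[b]\|_2^2\le\mathbb E\,\big|\nabla_iR(g)\big[b(\rho g+g'/\sqrt m)\big]\big|^2 .$$
We may apply (4.4) for each fixed $g'$. Hence (4.4) holds for $Z_l-P_l$ with $34$ in place of $17$.

**Step 4: Substituting $g_{l+1}$.** We have $R_{l+1}=(Z_l-P_l)(g_{l+1})$.

Claim (b) follows from (4.5), Lemma 4.2, and $\sqrt{D+1}\le e^{\varepsilon D}/\sqrt\varepsilon$. Claim (c) for $i=l+1$ is a case of (4.5). For $i\le l$ it follows from Step 3, because contraction with the independent vector $g_{l+1}$ preserves the $L^2$ norm.

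For the same reason, $Y_{l+1}$ inherits the adapted constant $2\cdot2^lL$ of $Z_l$ in the blocks $i\le l$. In block $l+1$ it is linear, with operator norm at most $2L$. This proves (a). ∎

### 4.3 Proving Proposition 4.1

Let $h_q=\mathbb E[R_n\otimes H_q]$. Since $R_n$ is linear in $g_n$, we have $h_0=0$. We claim that for $q\ge1$,
$$\|h_q\|_\flat\le\sqrt m\,2^q\sqrt{q!}\;\eta_n .\tag{4.6}$$

A flattening of $h_q$ has the output mode and $a\ge0$ Gaussian modes on one side, and $c+1\ge1$ Gaussian modes on the other. Test it against unit tensors $A$ and $B$ on these two sides. Sort the entries of $B$ by the largest block $i$ among their indices, and by the first position where that block occurs. This splits $B$ into at most $mq$ orthogonal pieces.

Fix a piece $B'$ and integrate by parts in its distinguished position. Put $x=(g+g')/\sqrt2$ and $y=(g-g')/\sqrt2$. The generating function shows that $\mathbb E[H_a(x)\otimes H_c(y)\mid g]=2^{-(a+c)/2}H_{a+c}(g)$. Hence
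$$\langle h_q,A\otimes B'\rangle=2^{(q-1)/2}\,\mathbb E\big\langle A\cdot H_a(x),\ \nabla_iR_n(g)[B'\cdot H_c(y)]\big\rangle ,$$
where the dots denote contractions that leave one $\mathbb R^d$ mode free. For fixed $g'$, the vector $B'\cdot H_c(y)$ is a polynomial of degree at most $c$ in $g_1,\dots,g_i$. The derivative vanishes if $i>n$, and otherwise Lemma 4.4(c) applies. So the right side is at most
$$2^{(q-1)/2}\sqrt{a!\,c!}\;\eta_ne^{s_nc}|B'|\le2^q\sqrt{(q-1)!}\;\eta_n|B'| .$$
Summing over the pieces proves (4.6).

Now put $r=1/(4\sqrt m)$ and $\Phi_T=r^{-n}U_rY_n$. Its adapted Lipschitz constant is at most $(2/r)^nL\le\lambda^n$. It has the stated expansion with $e_q=r^{q-n}h_q/q!$. By (4.6),
$$\sum_{q\ge1}m^{q/2}\sqrt{q!}\,\|e_q\|_\flat\le r^{-m}\sqrt m\;\Gamma^me^{-Nm^3/256}.$$
The prefactor is $e^{O(m^2\log m)}$ and does not depend on $N$. So the bound is at most $\zeta$ once $N$ exceeds a universal constant. Finally, $|Y_n|\le2L|g_n|$, and continuity in $T$ passes through each step of the construction by dominated convergence. ∎

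## 5 Realizing Prescribed Cumulants

Let $\delta=1/(2\lambda)$. Fix $N$ to be a universal constant large enough for Proposition 4.1, and such that
$$(m+2)^m\zeta\le\delta^m/4\quad\text{for all }m\ge3.\tag{5.1}$$
Let $\mathcal B$ be the set of tuples $\mathbf T=(T_2,\dots,T_m)$, where $T_k$ is symmetric of order $k$ and $\|T_k\|_\flat\le1$. For $\mathbf T\in\mathcal B$, define
$$X_{\mathbf T}=g_1+\dots+g_m+\sum_{k=2}^m\delta^k\,\Phi_{T_k}(g).$$
This vector is centered. It is adapted $2$-Lipschitz, since $\sum_k\delta^k\lambda^{k-1}\le1$.

### 5.1 Approximate Matching via Diagrams

**Lemma 5.1.** *For $2\le j\le m$, let $\Psi_j(\mathbf T)=\big(\kappa_j(X_{\mathbf T})-\mathbf 1_{j=2}\,mI\big)/(j!\,\delta^j)$. Then $\|\Psi_j(\mathbf T)-T_j\|_\flat\le1/2$.*

*Proof.* The Hermite expansion of $X_{\mathbf T}$ has three kinds of coefficient tensors:

- the matrix $J=(I\ \cdots\ I)$, of norm $\sqrt m$;
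- the tensors $\delta^kT_k$, with the $i$th Gaussian mode placed in block $i$;
- error tensors $\bar e_q$, with $\sum_qm^{q/2}\sqrt{q!}\,\|\bar e_q\|_\flat\le\zeta$.

The expansion converges in $L^m$ by Fact 2.2. By Fact 2.3, $\kappa_j$ is a sum over connected diagrams on $j$ labeled vertices, each carrying one of these tensors. Every vertex has a free output mode, so Lemma 2.1 applies.

**Case 1: No error vertex.** Suppose $r$ vertices carry tensors $\delta^kT_k$, with $u$ edges among them. If $r=0$, then $j=2$ and the value is $JJ^\top=mI$. Otherwise every $J$ is attached to a Gaussian mode of some $T_k$, and it merely turns that mode into a free mode. The orders $k$ sum to $j+2u$, so the diagram has flattening norm at most $\delta^{j+2u}$.

If $r=1$, then $u=0$ and $k=j$. There are $j!$ such diagrams, each equal to $\delta^jT_j$.

If $r\ge2$, then connectedness gives $u\ge r-1$. We choose the $r$ vertices, their orders, the $u$ edges among at most $m^2$ modes, and the attachments of the $J$'s. The number of diagrams is therefore at most
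$$\binom jr\,m^{r-1}\,m^{4u}\,(j-r)!\le\frac{j!}{r!}\,m^{5u}.$$
Summed over $r\ge2$ and $u\ge1$, they contribute at most $j!\,\delta^j\sum_{u\ge1}(m^5\delta^2)^u\le j!\,\delta^j/4$.

**Case 2: At least one error vertex.** Bound each diagram by the product of the flattening norms of its vertices, and drop the requirement of connectedness. By Fact 2.3 in dimension one, the total is at most $\mathbb E(\xi+\xi')^j-\mathbb E\xi^j$, where $z$ is a scalar standard Gaussian and
$$\xi=\sqrt m\,z+\sum_k\delta^kH_{k-1}(z),\qquad\xi'=\sum_q\|\bar e_q\|_\flat H_q(z).$$
Fact 2.2 gives $\|\xi\|_{L^m}\le m+1$ and $\|\xi'\|_{L^m}\le\zeta$. By Hölder's inequality and (5.1), the total is at most $j(m+2)^{j-1}\zeta\le\delta^m/4\le j!\,\delta^j/4$. ∎

### 5.2 Proving Theorem 1.2 via a Fixed Point

We need one more lemma, which is proved in Appendix A.

**Lemma 5.2.** *Let $X$ be an adapted $L$-Lipschitz function of $g_1,\dots,g_m$, and let $G$ be an independent standard Gaussian. Put $c=mL^2$. For $v>c$, the vector $X+\sqrt v\,G$ is log-Sobolev with squared parameter $v+4c/(1-c/v)^2$.*

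*Proof of Theorem 1.2.* By scaling, we may assume $\sigma=\delta/2$. Take $C=368\sqrt N$, so that $\tau_0=4\sqrt m$. Let $\mathbf t$ be the tuple with $t_j=K_j/(j!\,\delta^j)$. Then $\|t_j\|_\flat\le2^{-j}\le1/2$.

By Lemma 5.1, the map
$$\mathbf T\mapsto\mathbf t+\mathbf T-\Psi(\mathbf T)$$
sends the compact convex set $\mathcal B$ into itself. It is continuous by the last sentence of Proposition 4.1 and dominated convergence. Brouwer's theorem gives a $\mathbf T$ with $\Psi(\mathbf T)=\mathbf t$. Thus $X_{\mathbf T}$ has covariance $mI+K_2$ and cumulants $K_3,\dots,K_m$.

Let $W=X_{\mathbf T}+\sqrt v\,G$ with $v=\tau^2-m\ge15m$. It has the required cumulants. By Lemma 5.2 with $c=4m$, its squared log-Sobolev parameter is at most
$$\tau^2-m+16m\,(15/11)^2\le\tau^2+32m=\tau^2+2\tau_0^2 .\qquad∎$$

## References

- [AW15] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162, 2015.
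- [BK26] K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- [BKL26] P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- [BL11] G. Blekherman and J.-B. Lasserre. The truncated K-moment problem for closure of open sets. arXiv:1108.0627.
- [CF38] E. A. Cornish and R. A. Fisher. Moments and cumulants in the specification of distributions. *Rev. Inst. Int. Statist.* 5, 1938.
- [DGW04] H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32, 2004.
- [DHPT24] I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
- [ENT18] A. Eskenazis, P. Nayar and T. Tkocz. Sharp comparison of moments and the log-concave moment problem. arXiv:1801.07597.
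- [Gro75] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
- [GRS11] N. Gozlan, C. Roberto and P.-M. Samson. A new characterization of Talagrand's transport-entropy inequalities and applications. *Ann. Probab.* 39, 2011.
- [HM07] U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.* 250, 2007.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [KS17] P. K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
- [LL22] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- [LP97] F. Lust-Piquard. On the coefficient problem: a version of the Kahane–Katznelson–de Leeuw theorem for spaces of matrices. *J. Funct. Anal.* 149, 1997.
- [LZ26] S. Li and I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.
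- [Mar96] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24, 1996.
- [OV00] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
- [PT11] G. Peccati and M. S. Taqqu. *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer, 2011.
- [Sto26] A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

## A Proof of Lemma 5.2

Write $X=Y(g)$ and let $\mu$ be its law.

**The transport inequality.** We first show that
$$\mathcal W_2(\nu,\mu)^2\le2c\,\mathrm{KL}(\nu\|\mu)\quad\text{for all }\nu\ll\mu.\tag{A.1}$$
Let $y=(y_1,\dots,y_m)$ have density $(d\nu/d\mu)\circ Y$ with respect to the standard Gaussian, so that $Y(y)\sim\nu$. Let $\ell_i$ be the expected relative entropy of the law of $y_i$ given $y_{<i}$ with respect to the Gaussian. The chain rule gives $\sum_i\ell_i=\mathrm{KL}(\nu\|\mu)$.

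Let $\nu_i$ be the law of $Y(y_{\le i},g_{>i})$, with $g$ independent of $y$. Then $\nu_0=\mu$ and $\nu_m=\nu$. To couple $\nu_i$ with $\nu_{i-1}$, use the same $y_{<i}$ and $g_{>i}$, and couple the $i$th blocks optimally given $y_{<i}$. The adapted Lipschitz property and Fact 2.4 give $\mathcal W_2(\nu_i,\nu_{i-1})^2\le2L^2\ell_i$. The triangle inequality and Cauchy–Schwarz now prove (A.1).

**The log-Sobolev inequality.** Let $W=X+\sqrt v\,G$. It suffices to test the inequality on $e^{f/2}$, where $f$ is smooth, $f$ and $\nabla f$ are bounded, and $\mathbb Ee^{f(W)}=1$. Put
$$\mathcal I=\mathbb E\,|\nabla f(W)|^2e^{f(W)},\qquad\varphi(x)=\log\mathbb Ee^{f(x+\sqrt vG)},\qquad\nu=e^\varphi\mu,\qquad H=\mathrm{KL}(\nu\|\mu).$$
Conditioning on $X$ and using Fact 2.4 gives $\operatorname{Ent}e^{f(W)}\le v\mathcal I/2+H$. By Cauchy–Schwarz, $\int|\nabla\varphi|^2d\nu\le\mathcal I$. By Jensen's inequality, $\int\varphi\,d\mu\le0$.

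The function $\varphi(x)+|x|^2/(2v)$ is a log-Laplace transform, and so it is convex. Hence
$$\varphi(x')-\varphi(x)\le\langle\nabla\varphi(x'),x'-x\rangle+\frac{|x'-x|^2}{2v}.$$
Integrate this over an optimal coupling of $x'\sim\nu$ and $x\sim\mu$, and apply (A.1). We obtain
$$H\le\int\varphi\,d\nu-\int\varphi\,d\mu\le\sqrt{2c\,\mathcal IH}+\frac cv\,H .$$
Thus $H\le2c\,\mathcal I/(1-c/v)^2$, and
$$\operatorname{Ent}e^{f(W)}\le\frac12\Big(v+\frac{4c}{(1-c/v)^2}\Big)\mathcal I .$$
Since $\mathbb E|\nabla e^{f/2}(W)|^2=\mathcal I/4$, this is the claimed inequality. ∎
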